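# PROXIMAL COORDINATES AND THE SHARP ENTROPY BOUND FOR DISCOUNTED HAMILTON-JACOBI CHARACTERISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract** In a fully convex control problem with discount rate $\rho$, the characteristics solve a differential inclusion whose Hamiltonian is $\alpha$-concave in the state and $\beta$-convex in the co-state. Rockafellar's condition $\rho^2<4\alpha\beta$ yields stability. This article determines how chaotic the motion can be when that condition fails. If the Hamiltonian is finite and strictly concave in the $n$-dimensional state, the state arcs of the characteristics staying in a compact set have topological entropy at most $(n-2)_+(\rho/2-\sqrt{\alpha\beta})_+$. The bound is best possible for all $n,\rho,\alpha,\beta$. No differentiability is assumed, $\alpha$ and $\beta$ may vanish, and characteristics may branch and merge. The proof, a topological argument in Moreau's proximal coordinate, extends to monotone systems without a Hamiltonian. It also gives the sharp bound $(n-2)_+\lambda$ for bounded differential inclusions with one-sided Lipschitz constant $\lambda\ge0$.

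**Keywords:** Proximal mappings, Hamilton-Jacobi theory, discounted control, topological entropy, monotone mappings, differential inclusions.

## 1. INTRODUCTION

Moreau [1] discovered that, for a lower semicontinuous, proper, convex function $f$, the sum $z=x+y$ is a global coordinate on the graph of $\partial f$, and that $x$ is recovered from $z$ by the proximal mapping. Rockafellar [2] brought this coordinate into Hamilton-Jacobi theory. When $f$ is propagated by a concave-convex Hamiltonian, the graph of $\partial f$ is carried along by characteristics [3]. By following $z$ along them, he proved that the proximal mapping is locally Lipschitz in time. The characteristics thus move at finite speed on an $n$-dimensional Lipschitz manifold, although they need not be unique.

Our aim is to find out how complicated this motion can be in the long run. The setting is the stationary problem

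$$V(x)=\inf\Big\{\int_0^\infty e^{-\rho t}L(\xi(t),\dot\xi(t))\,dt\ \Big|\ \xi(0)=x\Big\},\qquad \rho>0,\tag{1.1}$$

with $L$ convex on $\mathbb R^n\times\mathbb R^n$. Its Hamiltonian is $H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\}$. Its characteristics, or *trajectories*, are the locally absolutely continuous solutions of

$$\dot\xi\in\partial_yH(\xi,\eta),\qquad \rho\eta-\dot\eta\in\partial_xH(\xi,\eta)\quad\text{a.e.}\tag{1.2}$$

Because $V$ is a cost-to-go, the relevant graph is $-\eta\in\partial V(\xi)$, and the proximal coordinate on it is $\zeta=\xi-\eta$. We make two assumptions, in which $\alpha,\beta\ge0$.

(B1) The function $H(x,y)+\frac\alpha2|x|^2-\frac\beta2|y|^2$ is finite, concave in $x$ and convex in $y$.

(B2) If two bounded trajectories on $[0,\infty)$ satisfy $\langle\xi-\xi',\eta-\eta'\rangle\equiv0$, then $\xi=\xi'$.

Condition (B2) holds whenever $H$ is strictly concave in $x$, as will be seen in Section 2.

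For a family $\mathcal X$ of arcs on $[0,\infty)$, let $N(T,\varepsilon)$ be the largest number of its members that are pairwise more than $\varepsilon$ apart in the uniform norm on $[0,T]$. The *topological entropy* of the family is

$$\operatorname{ent}\mathcal X=\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \frac1T\log N(T,\varepsilon).\tag{1.3}$$

For compact $K\subset\mathbb R^{2n}$, let $\Xi_K$ consist of the state arcs $\xi$ of the trajectories that stay in $K$ for all $t\ge0$. Some condition like (B2) is needed for $\operatorname{ent}\Xi_K$ to be finite: when $H=|y|$, the pair $(\xi,0)$ is a trajectory for every 1-Lipschitz $\xi$.

Rockafellar [4] established saddle point stability for (1.2) when $\rho^2<4\alpha\beta$; see also Cass and Shell [5]. With heavy discounting, on the other hand, essentially any smooth dynamics can be optimal [6], [7]. For strongly concave programs in discrete time, Montrucchio and Sorger [8] bounded the entropy by the discount rate times the dimension. Mitra [9] generalized this in dimension one, and Sorger [10] surveys and improves the one-dimensional theory. We know of no earlier sharp bound in continuous time. The following theorem supplies one.

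**Theorem 1.** (a) *Under (B1) and (B2), every compact $K\subset\mathbb R^{2n}$ satisfies*

$$\operatorname{ent}\Xi_K\ \le\ (n-2)_+\Big(\frac\rho2-\sqrt{\alpha\beta}\Big)_+.\tag{1.4}$$

(b) *For all $n\ge1$, $\rho>0$ and $\alpha,\beta\ge0$, the right side of (1.4) is the supremum of the left side over all such $H$ and $K$. This remains true if $H$ is required to be strictly concave in $x$.*

Positive entropy is therefore possible exactly when $n\ge3$ and $\rho^2>4\alpha\beta$. We do not decide whether a positive supremum is attained. Section 5 transfers the theorem to the optimal arcs of (1.1).

The proximal coordinate quickly gives (1.4) with $n$ in place of $(n-2)_+$. The difficulty lies in removing two dimensions. For a smooth flow this is done by Ruelle's inequality [11]: positive entropy forces one Lyapunov exponent to vanish and, by time reversal, another to be negative. Here we have no derivatives, no inverse, and in general no flow. Our replacement rests on the connectedness of the set of characteristics ending in a ball, and on their intersection numbers with a fine grid in the proximal coordinate. The idea of comparing typical orbits with orbits issuing from lower-dimensional sets is borrowed from Buzzi's work on smooth maps [12]. The case $n=2$ parallels Young's theorem on continuous surface flows [13].

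## 2. MONOTONE FRAMEWORK

The upper bound depends only on monotonicity. Write $w=(x,y)$, let $O\subset\mathbb R^{2n}$ be open and convex, and let $A:O\rightrightarrows\mathbb R^{2n}$ be upper semicontinuous with nonempty compact convex values. Suppose that

$$\langle a-a',w-w'\rangle\ge\alpha|x-x'|^2+\beta|y-y'|^2\quad\text{for } a\in A(w),\ a'\in A(w').\tag{2.1}$$

We consider the trajectories $\omega=(\xi,\eta)$ of

$$(\dot\eta-\rho\eta,\ \dot\xi)\in A(\xi,\eta).\tag{2.2}$$

In (B2), "bounded" now means contained in a compact subset of $O$. Under (B1), the mapping $A=(-\partial_xH)\times\partial_yH$ has these properties [14, §35], [15], and (2.2) reduces to (1.2). Theorem 1(a) is thus a special case of the next result.

**Theorem 2.** *If the system (2.2) satisfies (2.1) and (B2), then (1.4) holds for every compact $K\subset O$.*

For two trajectories, let $\Delta$ denote their difference and define the *gap* $D=-\langle\Delta\xi,\Delta\eta\rangle$. This is the Lyapunov function of [4], [5]. With $\zeta=\xi-\eta$ we have

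$$D\le\tfrac14|\Delta\zeta|^2,\qquad |\Delta\zeta|^2=|\Delta\xi|^2+|\Delta\eta|^2+2D.\tag{2.3}$$

Differentiation gives

$$\dot D=\rho D-G,\qquad G\ge\alpha|\Delta\xi|^2+\beta|\Delta\eta|^2\ge2\sqrt{\alpha\beta}\,|D|,\tag{2.4}$$

where $G$ is the left side of (2.1) evaluated along the two trajectories. If $H$ is strictly concave in $x$, then $G>0$ wherever $\Delta\xi\ne0$. Since $D\equiv0$ forces $G=0$ a.e., (B2) follows in that case.

Fix any $\lambda>0$ with $\rho/2-\sqrt{\alpha\beta}\le\lambda\le\rho/2$. By (2.4),

$$\dot D\le2\lambda D,\qquad\text{and } e^{-\rho t}D\text{ is nonincreasing.}\tag{2.5}$$

In particular, $D\ge0$ for two bounded trajectories on a half-line $[t_0,\infty)$, because $e^{-\rho t}D\to0$.

Trajectories followed backward may blow up or leave $O$, so we modify the system away from $K$. Let $W$ be the convex hull of $K$.

**Lemma 1.** *There is an upper semicontinuous mapping $\tilde A$ on $\mathbb R^{2n}$, with nonempty compact convex values and linear growth, which agrees with $A$ on $W$, satisfies (2.1), and also satisfies*

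$$\langle a-a',w-w'\rangle\ge\operatorname{dist}(w',W)^2\quad\text{for } w\in W,\ a\in\tilde A(w),\ a'\in\tilde A(w').\tag{2.6}$$

**Proof.** Put $R(x,y)=(\alpha x,\beta y)$. On a compact neighborhood $W'\subset O$ of $W$, the mapping $A-R$ is monotone and has its values in a closed ball $B$. Extend its graph over $W'$ to a maximal monotone subset of $\mathbb R^{2n}\times B$, and call the resulting mapping $A_0$.

The Debrunner–Flor lemma [16] says that, given a monotone subset of $\mathbb R^{2n}\times B$ and any $w$, some pair $(w,a)$ with $a\in B$ can be added without destroying monotonicity. Hence $A_0$ has nonempty values. By maximality it has convex values and closed graph.

On $W$ we have $A_0=A-R$. Otherwise some $a\in A_0(w)$ and some vector $e$ would satisfy $\langle a-a',e\rangle>0$ for all $a'\in(A-R)(w)$. By upper semicontinuity, the same would hold for all $a'\in(A-R)(w+se)$ with small $s>0$, contradicting monotonicity.

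Take $\tilde A=A_0+R+(I-\operatorname{proj}_W)$. The last term is monotone, vanishes on $W$, and yields (2.6). □

Until the end of Section 3, trajectories are those of $\tilde A$. The ones that stay in $W$ are unchanged. Let $\Omega$ be the set of trajectories on $[0,\infty)$ that stay in $K$.

We use two standard facts about upper semicontinuous inclusions with compact convex values and linear growth [17, Chapter 2]. First, locally uniform limits of solutions are solutions, even if the argument of the right side carries an error tending uniformly to zero. Second, the solutions on $[0,T]$ with a given endpoint form a nonempty, compact, connected set in the uniform norm, and this set depends upper semicontinuously on the endpoint (Kneser's theorem). Consequently,

$$\text{the trajectories on }[0,T]\text{ that end in a given closed ball form a connected set.}\tag{2.7}$$

Say that an arc $\omega$ on $[0,\infty)$ is *spliced at $T$ with jump at most $r$* if it is a trajectory on $[0,T)$, a trajectory in $K$ on $[T,\infty)$, and $|\omega(T^-)-\omega(T)|\le r$. A member of $\Omega$ counts as spliced at any time.

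**Lemma 2.** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. Let $\omega_1,\omega_2$ be spliced at $T_1,T_2$ with jumps at most $r$, where $|T_1-T_2|\le1$. Let $t\ge0$ satisfy*

$$\Theta(t):=|\Delta\zeta(0)|^2e^{2\lambda t}+re^{2\lambda(t-T_1)_+}\le\delta.\tag{2.8}$$

(a) *If $\omega_1\in\Omega$, then $|\Delta\xi(t)|+\operatorname{dist}(\omega_2(t),W)\le\varepsilon$.*

(b) *If both arcs are within $\delta$ of $W$ on $[t,\infty)$, then $|\Delta\xi(t)|\le\varepsilon$.*

**Proof.** By linear growth, both arcs lie in a fixed ball from time $\min\{T_1,T_2\}$ onward. Each jump therefore changes $D$ by $O(r)$. After both jumps, $D\ge0$. Going backward by the second part of (2.5) gives $D\ge-O(r)$ at all times. Going forward by (2.3) and the first part of (2.5) gives $D\le O(\Theta)$. Thus $|D|\le C\Theta$ for a constant $C$. Note also that $r\le\Theta(t)$ and $\Theta(t+s)\le e^{2\lambda s}\Theta(t)$.

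Suppose the lemma fails. Take a sequence of counterexamples with $\delta\to0$, and translate $t$ to $0$. Then $D\to0$ locally uniformly on $[0,\infty)$. By (2.4), the integrals of $G$ over bounded intervals tend to zero.

In case (a), (2.6) shows that $\operatorname{dist}(\omega_2,W)\to0$ locally in $L^2$. While this distance is at most 1, it changes at a bounded rate, apart from one jump of size at most $r$. So it tends to zero locally uniformly. In case (b) both distances tend to zero by hypothesis.

In either case the arcs are eventually equi-Lipschitz on bounded intervals, apart from vanishing jumps. A subsequence converges locally uniformly to two trajectories in $W$ with $D\equiv0$. Their states coincide by (B2), a contradiction. □

Taking $r=0$ in Lemma 2(a) shows that $\zeta(0)$, known to precision $\sqrt\delta\,e^{-\lambda T}$, determines $\xi$ within $\varepsilon$ on $[0,T]$. Hence

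$$\operatorname{ent}\Xi_K\le n\lambda<\infty.\tag{2.9}$$

## 3. CROSSINGS IN THE PROXIMAL COORDINATE

The plan is as follows. If the entropy exceeds $(n-2)\lambda$, too few trajectories pass through a grid of codimension two to shadow a typical one. All trajectories that end near a typical one then avoid the grid. By connectedness they thread the same meshes, and so they share its past. An endpoint of given precision would then determine a longer past than positive entropy allows.

**Proof of Theorem 2.** If $n=1$, take the product with the scalar system given by $(x,y)\mapsto((\alpha+1)x,\beta y)$, and replace $K$ by $K\times\{0\}$. This preserves (B2), since the gaps of bounded trajectories are nonnegative in each factor. We may thus assume $n\ge2$. It suffices to prove $\operatorname{ent}\Xi_K\le(n-2)\lambda$, because $\lambda$ can be taken arbitrarily close to $(\rho/2-\sqrt{\alpha\beta})_+$.

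The set $\Xi_K$ is compact in the metric $\sup_te^{-t}|\Delta\xi(t)|$, and (1.3) is the topological entropy of the unit time shift $S$ on it. Suppose the inequality fails. By the variational principle [18] and (2.9), there are an ergodic $S$-invariant probability measure $\mu$ and a number $h$ with

$$(n-2)\lambda<h<h_\mu(S)<\infty .$$

Fix positive integers $q$ and then $k$ such that

$$q\,[h-(n-2)\lambda]>(3n+2)\lambda,\qquad (k-1)h>4n(q+1)\lambda.\tag{3.1}$$

We let an integer $m$ tend to infinity and put

$$I_j=[jm,(j+1)m],\qquad T=km,\qquad r=e^{-2\lambda(q+1)m},\qquad \sigma=e^{-4\lambda m}.$$

Terms $o(1)$ will be uniform in all the arcs and times concerned. Outer measure is denoted by $\mu^*$.

*Step 1. Typical arcs.* The Brin–Katok theorem [19] states that, for almost every $\xi$, the lower exponential decay rate of the measures of the Bowen balls of radius $\varepsilon$ about $\xi$ tends to $h_\mu(S)$ as $\varepsilon\to0$. It provides $\varepsilon_0>0$, $l_0$ and a Borel set $E$ with $\mu(E)\ge1-1/(4k)$ such that, for $\xi\in E$ and $l\ge l_0$, the arcs within $\varepsilon_0$ of $\xi$ on $[0,l]$ have measure at most $e^{-hl}$. By invariance, for integers $i\ge0$ and $l\ge l_0$,

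$$\mu^*(Y)\le e^{-hl}\quad\text{if } Y\subset S^{-i}E\text{ has uniform diameter at most }\varepsilon_0\text{ on }[i,i+l].\tag{3.2}$$

Given $c>0$, call an integer interval $[i,i+1]$ *active* for $\xi$ if its image under $\xi$ has diameter greater than $c$. Since $h_\mu(S)>0$, the measure $\mu$ is not carried by constant arcs. We can therefore fix $c$ so that $[0,1]$ is active with positive probability.

Let $Z$ consist of the arcs $\xi$ such that $S^{jm}\xi\in E$ for $1\le j\le k$ and each of $I_0,\dots,I_k$ contains an active interval. By ergodicity,

$$\mu(Z)\ge\tfrac12\quad\text{for large } m.\tag{3.3}$$

Let $\Lambda>0$ bound $|\dot\xi|$ and $|\dot\zeta|$ on $\Omega$, and fix $\tau\in(0,1]$ with $\Lambda\tau\le c/2$. If $0<\theta\le\tau$, then

$$\text{every active interval contains some }[t,t+\theta]\text{ with }|\xi(t+\theta)-\xi(t)|\ge c\theta/2.\tag{3.4}$$

Indeed, take two times in the interval at which the values of $\xi$ differ by more than $c$, and go from one to the other in steps of length $\theta$. There are at most $1/\theta$ full steps, and the remainder contributes at most $c/2$.

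*Step 2. The inductive claim.* For each $\xi\in\Xi_K$ choose $\omega=(\xi,\eta)\in\Omega$. Let $\mathcal C(\xi)$ be the set of all arcs $\omega'$ that are spliced at $T$ with jump at most $r$ and coincide with $\omega$ on $[T,\infty)$. This set contains $\omega$, and by (2.7) it is connected in the uniform norm. We prove the following for $j=k,k-1,\dots,1$.

(C$_j$) *There are sets $Z_j\subset Z$, depending on $m$, such that $\mu^*(Z\setminus Z_j)=o(1)$ and*

$$|\xi'(t)-\xi(t)|+\operatorname{dist}(\omega'(t),W)=o(1)\quad\text{for }\ \xi\in Z_j,\ \omega'\in\mathcal C(\xi),\ t\ge jm.$$

Claim (C$_k$) holds trivially with $Z_k=Z$. Let $1\le j<k$ and assume (C$_{j+1}$).

*Step 3. Avoiding the grid.* Fix a cube in $\mathbb R^n$ containing all points within distance $\sqrt n$ of $\{x-y:(x,y)\in K\}$. Let $\Sigma$ be the set of points of this cube having at least two coordinates in $\sigma\mathbb Z$. Call $\xi\in Z_{j+1}$ *exceptional* if

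$$\zeta'(t')\in\Sigma\quad\text{for some }\omega'\in\mathcal C(\xi)\text{ and some }t'\in I_{j-1}.\tag{3.5}$$

Put $p=k+q-j-1$, so that $p\ge q$. The set $\Sigma$ lies in $O(\sigma^{-2})$ planes of dimension $n-2$. It can thus be covered by $O(\sigma^{-2}e^{(n-2)\lambda(p+3)m})$ sets of diameter at most $e^{-\lambda(p+3)m}$. Divide $I_{j-1}$ into $m^2$ intervals of length $1/m$. Classify the exceptional arcs by the covering set containing $\zeta'(t')$ and the interval containing $t'$.

Let $\xi_1,\xi_2$ be in one class, with witnesses $(\omega_1',t_1)$ and $(\omega_2',t_2)$ in (3.5), where $t_1\le t_2$. We apply Lemma 2(b) to the shifted arcs $\omega_1'(t_1+\cdot)$ and $\omega_2'(t_2+\cdot)$. For $t\in[(j+1)m,(k+q)m]$ we have $t-t_1\le(p+2)m$ and $t-T\le qm$, so

$$\Theta(t-t_1)\le2e^{-2\lambda m}.$$

By (C$_{j+1}$), both shifted arcs are within $o(1)$ of $W$ from time $t-t_1$ onward. Hence $|\xi_1'(t)-\xi_2'(t+t_2-t_1)|=o(1)$. Using (C$_{j+1}$) again, together with $t_2-t_1\le1/m$, we obtain

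$$|\xi_1-\xi_2|=o(1)\quad\text{on }[(j+1)m,(k+q)m].$$

This interval has length $pm$. By (3.2), each class has outer measure at most $e^{-hpm}$ for large $m$. The exceptional arcs therefore have outer measure at most

$$O(m^2)\exp\big\{\big[(3n+2)\lambda-p\,(h-(n-2)\lambda)\big]m\big\},$$

which is $o(1)$ by (3.1). Let $Z_j$ consist of the arcs in $Z_{j+1}$ that are not exceptional.

*Step 4. Choosing a mesh.* Fix $\xi\in Z_j$. By (3.4), there is an interval $[a,b]\subset I_{j-1}$ of length $\tau$ with $|\xi(b)-\xi(a)|\ge c\tau/2$. The bounded trajectories $\omega(a+\cdot)$ and $\omega(b+\cdot)$ have nonnegative gap, so (2.3) gives $|\zeta(b)-\zeta(a)|\ge c\tau/2$.

For large $m$, some grid hyperplane $\Pi$ therefore separates $\zeta(a)$ from $\zeta(b)$ and is at distance at least $c_1=c\tau/(6\sqrt n)$ from both. After relabeling coordinates, $\Pi=\{z_1=d\}$ with $d\in\sigma\mathbb Z$. The grid divides $\Pi$ into closed $(n-1)$-cubes of side $\sigma$, which we call *meshes*. Every mesh met by $\zeta$ has its relative boundary in $\Sigma$.

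For a mesh $Q$ with center $\bar z$, consider the complex-valued function

$$\chi_Q(z)=\Big(\frac\sigma2-\max_{i\ge2}|z_i-\bar z_i|\Big)+\mathrm i\,(z_1-d).$$

It vanishes exactly on the relative boundary of $Q$, and it is real and nonnegative exactly on $Q$. Take a path that avoids this boundary and has its endpoints outside $Q$. Its *intersection number* with $Q$ is the change in $\lfloor\arg\chi_Q/2\pi\rfloor$ along the path, for a continuous choice of the argument. This integer is unchanged by uniformly small perturbations of the path, and it is zero if the path misses $Q$. For a polygonal path in general position, it is the signed number of crossings of $Q$.

The path $\zeta|_{[a,b]}$ avoids $\Sigma$ and joins the two sides of $\Pi$. Polygonal approximation shows that its intersection numbers with the meshes add up to $\pm1$. Choose a mesh $Q$ for which the number is nonzero, and a time $t^*\in[a,b]$ with $\zeta(t^*)\in Q$. Then

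$$a+c_1/\Lambda\le t^*\le b-c_1/\Lambda.\tag{3.6}$$

*Step 5. All members of $\mathcal C(\xi)$ cross this mesh.* Suppose that $\omega'\in\mathcal C(\xi)$ has $\zeta'(t')\in Q$ for some $t'\in[a,b]$. We apply Lemma 2(a) to $\omega(t^*+\cdot)$ and $\omega'(t'+\cdot)$. For $t\in[t',(j+2)m]$ we have $t-t'\le3m$ and $t-T\le m$, so

$$\Theta(t-t')\le n\sigma^2e^{6\lambda m}+re^{2\lambda m}=o(1).$$

Hence

$$|\xi'(t)-\xi(t+t^*-t')|+\operatorname{dist}(\omega'(t),W)=o(1)\quad\text{on }[t',(j+2)m].\tag{3.7}$$

On $I_{j+1}$ we also have $|\xi'-\xi|=o(1)$, by (C$_{j+1}$). Thus $|\xi(t+t^*-t')-\xi(t)|=o(1)$ there. Since $I_{j+1}$ contains an active interval and $|t^*-t'|\le\tau$, (3.4) forces

$$t'-t^*=o(1).\tag{3.8}$$

By (3.6) and (3.8), for large $m$ no member of $\mathcal C(\xi)$ has $\zeta'(a)\in Q$ or $\zeta'(b)\in Q$. Because $\xi$ is not exceptional, no member meets the relative boundary of $Q$ during $[a,b]$. The intersection number of $\zeta'|_{[a,b]}$ with $Q$ is therefore defined and locally constant on the connected set $\mathcal C(\xi)$. It is nonzero at $\omega$, and hence everywhere.

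So every $\omega'\in\mathcal C(\xi)$ does have a time $t'\in[a,b]$ with $\zeta'(t')\in Q$. As $t'\le jm$, (3.7) and (3.8) give the estimate of (C$_j$) on $I_j$. At later times it holds by (C$_{j+1}$). This completes the induction.

*Step 6. The contradiction.* Partition $K$ into $O(r^{-2n})$ sets of diameter at most $r$, and classify the arcs of $Z_1$ by the set containing $\omega(T)$. If $\xi_1$ and $\xi_2$ are in one class, the arc that follows $\omega_2$ before $T$ and $\omega_1$ afterward belongs to $\mathcal C(\xi_1)$. By (C$_1$), $|\xi_1-\xi_2|=o(1)$ on $[m,km]$. From (3.2) and (3.1) we get

$$\mu^*(Z_1)\le O(1)\exp\big\{[4n(q+1)\lambda-(k-1)h]\,m\big\}=o(1).$$

Since $\mu^*(Z\setminus Z_1)=o(1)$ as well, this contradicts (3.3). □

## 4. ONE-SIDED LIPSCHITZ SYSTEMS AND SHARPNESS

The bound has a consequence outside optimization, which also leads to its sharpness. A bounded set $F\subset\mathbb R^n\times\mathbb R^n$ is *one-sided Lipschitz with constant $\lambda\ge0$* if

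$$\langle v-v',x-x'\rangle\le\lambda|x-x'|^2\quad\text{for all }(x,v),(x',v')\in F.\tag{4.1}$$

Let $\mathcal X_F$ be the family of locally absolutely continuous arcs on $[0,\infty)$ with $(\xi,\dot\xi)\in F$ a.e. Gronwall's inequality gives the familiar estimate $\operatorname{ent}\mathcal X_F\le n\lambda$. The exact constant is smaller, even for discontinuous fields with merging solutions.

**Theorem 3.** *For $n\ge1$ and $\lambda\ge0$, the supremum of $\operatorname{ent}\mathcal X_F$ over the bounded sets $F$ satisfying (4.1) is $(n-2)_+\lambda$.*

We first realize such systems by characteristics. The construction is a variant of Fitzpatrick's convex representation of monotone sets [20]. Related constructions in discrete time are due to Mitra and Sorger [21].

**Lemma 3.** *Let $F$ be nonempty and bounded and satisfy (4.1). Let $\alpha,\beta>0$, and put $\gamma=\sqrt{\alpha\beta}$, $\kappa=\sqrt{\alpha/\beta}$ and $\rho=2\lambda+2\gamma$. Then there is $H$ satisfying (B1) such that $(\xi,-\kappa\xi)$ solves (1.2) for every $\xi\in\mathcal X_F$.*

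**Proof.** Let $\Phi(x,v)=\kappa(\lambda|x|^2-\langle x,v\rangle)$, and let $\ell_e$ be the affine function tangent to $\Phi$ at $e\in F$. By (4.1),

$$\Phi(e')-\ell_e(e')=\Phi(e'-e)\ge0\quad\text{for } e,e'\in F.$$

The function $L_0=\sup_{e\in F}\ell_e$ is convex and globally Lipschitz. It agrees with $\Phi$ on $F$, and $\kappa(2\lambda x-v,-x)\in\partial L_0(x,v)$ for $(x,v)\in F$.

Take $M$ larger than $|v|$ for all $(x,v)\in F$, and set

$$H_0(x,y)=\max_{|v|\le M}\{\langle v,y\rangle-L_0(x,v)\}.$$

This function is finite and concave-convex. The subgradient inequality for $L_0$ gives

$$v\in\partial_yH_0(x,-\kappa x),\qquad \kappa(v-2\lambda x)\in\partial_xH_0(x,-\kappa x)\qquad\text{for }(x,v)\in F.$$

Define $H=H_0-\frac\alpha2|x|^2+\frac\beta2|y|^2+\gamma\langle x,y\rangle$. At $y=-\kappa x$, the added quadratic has $y$-gradient $0$ and $x$-gradient $-2\gamma\kappa x$. Hence $v\in\partial_yH$ and $\kappa(v-\rho x)\in\partial_xH$ there. This is (1.2) for $\eta=-\kappa\xi$. □

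**Proof of Theorem 3.** The upper bound follows from Theorem 1(a) and Lemma 3 with $\alpha=\beta=1$. For the lower bound, let $n\ge3$ and $\lambda>0$. We build a periodic field on $\mathbb R^{n-1}$ that folds and stretches in $d=n-2$ directions, and then suspend it in $\mathbb R^n$.

*Folding.* Write the points of $\mathbb R^{n-1}$ as $p=(u,s)\in\mathbb R^d\times\mathbb R$. Fix $\varepsilon\in(0,1)$ and $N\ge3$, and put $c_N=\cos^N(\pi/N)$. First project onto $\{s=0\}$. Then, for each $i=1,\dots,d$ in turn, project successively onto the half-spaces

$$\{u_i\sin(j\pi/N)+s\cos(j\pi/N)\ge0\},\qquad j=1,\dots,N.$$

In the $(u_i,s)$-plane these $N$ projections fix the positive $u_i$-axis. They turn the negative axis onto it while multiplying lengths by $c_N$.

Follow all these projections by a dilation of ratio $b=(2+3\varepsilon)/c_N$, with its center $p_0$ chosen so that the composite map is

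$$\Psi_0(u,s)=(f(u_1),\dots,f(u_d),0),\qquad f(t)=b\max\{t,-c_Nt\}-1-2\varepsilon .$$

On $[-1-\varepsilon,1+\varepsilon]$, the function $f$ has continuous inverse branches $f_+^{-1}$ and $f_-^{-1}$, with values in $[\varepsilon/b,1]$ and $[-1,-\varepsilon/b]$ respectively.

Let $C_\nu$, $\nu\ge1$, list the convex sets used above, in order. Consider the field

$$g(t,p)=\lambda\varphi_0(t)(p-p_0)-\sum_{\nu\ge1}\varphi_\nu(t)\,(p-\operatorname{proj}_{C_\nu}p).$$

The weights are nonnegative, Lipschitz and periodic with period $\tau=\lambda^{-1}\log b+\varepsilon$. Within a period they have disjoint supports, placed in the order of the operations, with $\varphi_0$ last. We require $\varphi_0\le1$ and $\lambda\int_0^\tau\varphi_0=\log b$. Each $g(t,\cdot)$ then has one-sided Lipschitz constant $\lambda$.

The $\nu$th stage sends $p$ to

$$\operatorname{proj}_{C_\nu}p+\exp\Big(-\int_0^\tau\varphi_\nu\Big)\,(p-\operatorname{proj}_{C_\nu}p).$$

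If these integrals are large, the period map $\Psi$ of $\dot p=g(t,p)$ differs from $\Psi_0$ by at most $\varepsilon$ on the cube $[-1,1]^{n-1}$.

Write $\Psi-\Psi_0=(e^u,e^s)$. Given sign vectors $\iota_j\in\{+,-\}^d$ for $j\in\mathbb Z/l\mathbb Z$, consider the equations

$$u_j=f_{\iota_j}^{-1}\big(u_{j+1}-e^u(p_j)\big),\qquad s_{j+1}=e^s(p_j),$$

with the branches applied coordinatewise. Their right sides define a continuous self-map of the product of $l$ cubes. By Brouwer's theorem they have a solution, which is a periodic orbit of $\Psi$ with the prescribed signs. We obtain $2^{dl}$ solutions of $\dot p=g(t,p)$ that are pairwise at least $2\varepsilon/b$ apart on $[0,l\tau]$. For all $l$ they stay in one ball $B$ about the origin.

*Suspension.* For $R$ greater than twice the radius of $B$, and $p\in B$, put

$$X(t,p)=\big((R+p_1)\cos(2\pi t/\tau),\ (R+p_1)\sin(2\pi t/\tau),\ p_2,\dots,p_{n-1}\big).$$

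Along a solution, $X(t,p(t))$ has velocity $v=JX+U_tg(t,p)$. Here $J$ is a fixed skew-symmetric matrix and $U_t$ is the linear isometry $p\mapsto X(t,p)-X(t,0)$. Let $F$ be the set of all such pairs $(X,v)$.

Compare two pairs, with parameters satisfying $|t-t'|\le\tau/2$. Put $\theta=|\sin(\pi(t-t')/\tau)|$, so that $\theta\ge|t-t'|/\tau$. Then

$$|\Delta X|^2\ge|\Delta p|^2+R^2\theta^2,$$

and both $U_t^{\top}\Delta X$ and $U_{t'}^{\top}\Delta X$ equal $\Delta p+O(R\theta^2)$. As $g$ is bounded and Lipschitz on $\mathbb R\times B$,

$$\langle\Delta v,\Delta X\rangle\le\lambda|\Delta p|^2+O\big(\theta|\Delta p|+R\theta^2\big)\le\big(\lambda+O(1/R)\big)|\Delta X|^2,$$

with constants independent of $R$.

For large $R$, the one-sided Lipschitz constant of $F$ is thus as close to $\lambda$ as we wish, while $\operatorname{ent}\mathcal X_F\ge(d\log2)/\tau$. The last quantity tends to $d\lambda$ as $\varepsilon\to0$ and $N\to\infty$. Carrying out the construction with $\lambda$ slightly decreased finishes the proof. □

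**Proof of Theorem 1.** Part (a) is contained in Theorem 2. In (b) we may suppose that the right side of (1.4) is positive. Increasing $\alpha$ and $\beta$ slightly strengthens (B1) and changes that side arbitrarily little, so we may take $\alpha,\beta>0$. Apply Lemma 3 with $\lambda=\rho/2-\sqrt{\alpha\beta}$ to the sets $F$ just constructed. The resulting $H$ is strictly concave in $x$. Moreover $\mathcal X_F\subset\Xi_K$ for a compact $K$, and $\operatorname{ent}\mathcal X_F$ can be made arbitrarily close to $(n-2)\lambda$. □

## 5. ENTROPY OF OPTIMAL ARCS

It remains to return from characteristics to the problem (1.1).

**Theorem 4.** *Let $L$ be lower semicontinuous, proper, convex and bounded below, and let its Hamiltonian satisfy (B1) and (B2). If $C$ is a compact subset of $\operatorname{int}\operatorname{dom}V$, the optimal arcs for (1.1) that stay in $C$ have entropy at most $(n-2)_+(\rho/2-\sqrt{\alpha\beta})_+$. This bound is best possible, even among finite Lagrangians.*

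**Proof.** By [14, Theorem 37.5], (1.2) is equivalent to $(\dot\eta-\rho\eta,\eta)\in\partial L(\xi,\dot\xi)$. For a trajectory $(\xi,\eta)$ and any arc $\xi'$, it follows that

$$\int_t^Te^{-\rho s}\big[L(\xi',\dot\xi')-L(\xi,\dot\xi)\big]ds\ \ge\ \Big[e^{-\rho s}\langle\eta,\xi'-\xi\rangle\Big]_{s=t}^{s=T}.\tag{5.1}$$

The function $V$ is convex and bounded below, so $\partial V(C)$ is compact. Let $\xi$ be an optimal arc in $C$, and fix $T>0$. Take a closed ball $B\subset\operatorname{int}\operatorname{dom}V$ centered at $\xi(T)$, and a number $M$ exceeding the norms of the vectors in $\partial V(C)$. By the principle of optimality, $\xi$ minimizes

$$M|\xi'(0)-\xi(0)|+\int_0^Te^{-\rho t}L(\xi',\dot\xi')\,dt+e^{-\rho T}V(\xi'(T))$$

among the arcs with $\xi'(T)\in B$.

We invoke Rockafellar's necessary conditions [22, Theorem 1 and its corollaries]. Suppose that a convex problem of Bolza has a Hamiltonian that is finite and summable in time. If a minimizing arc has its endpoint pair interior to the domain of the endpoint cost, then it has a co-state satisfying the Euler–Lagrange and transversality conditions. Here this gives a trajectory $(\xi,\eta)$ on $[0,T]$ with $-\eta(T)\in\partial V(\xi(T))$.

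Add the corresponding subgradient inequality for $e^{-\rho T}V$ to (5.1), and minimize over arcs $\xi'$ with $\xi'(t)$ prescribed. The result is $-\eta(t)\in\partial V(\xi(t))$ for all $t\in[0,T]$. The trajectory therefore stays in $K=C\times(-\partial V(C))$, a compact set independent of $T$. Letting $T\to\infty$ along a subsequence shows that $\xi\in\Xi_K$, and Theorem 1(a) applies.

For sharpness, note that the Hamiltonian of Lemma 3 belongs to the finite convex Lagrangian

$$L(x,v)=\frac\alpha2|x|^2+\min_{|v'|\le M}\Big\{L_0(x,v')+\frac1{2\beta}|v-\gamma x-v'|^2\Big\},$$

where $M$ is now the constant from that lemma. Since $L_0$ is Lipschitz, $L(x,v)\ge\frac\alpha4|x|^2-\text{const}$. Thus $V$ is finite, and every arc $\xi'$ of finite cost has $\liminf_{T\to\infty}e^{-\rho T}|\xi'(T)|=0$. By (5.1), the state arc of every bounded trajectory is optimal. The examples proving Theorem 1(b) therefore consist of optimal arcs. □
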